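\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\PD}{\operatorname{PD}}
\newcommand{\VPM}{\operatorname{VPM}^\circ}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Dc}{D_{\mathrm{conf}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\dd}{\mathrm{d}}

\title{Tight deviations between Hilbert and Hessian structures\\ on convex domains and on the sections of James' bicone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bounded convex domain carries two kinds of geometry with straight geodesics: its Hilbert geometry, and the dually flat geometries defined by convex potentials. Karwowski and Nielsen showed that on James' bicone of $n\times n$ matrices the two agree up to a factor $\sqrt{2n}$. We determine how closely they can be made to agree in general. In dimension $d$, John's theorem gives a Riemannian metric within a factor $\sqrt d$ of the Hilbert metric. We prove that for Hessian metrics the optimal worst-case factor is of order $d$. The lower bound holds for every potential, and more generally for every dualistic structure whose primal geodesics are straight. For sections of the bicone of dimension at most $d$, the optimal factor for Hessian metrics is
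\[
\sqrt{d\,\min\{d,\ \log(1+n/d)\}}
\]
up to absolute constants, for all $d$ and $n$. It follows that some convex bodies have no barrier with symmetry parameter $o(d^2)$, that the symmetry parameter of a barrier for polytopes must depend on the number of facets, and that on some convex domains of $\mathbb C^d$ every K\"ahler metric deviates from the Kobayashi metric by a factor of order $d$.
\end{abstract}

\section{Introduction}

By a \emph{domain} we mean a nonempty bounded open convex set $C\subset\R^d$, $d\ge1$. A \emph{section} of $C$ is a nonempty intersection of $C$ with an affine subspace of positive dimension, regarded as a domain of that subspace. We write $\Sym(n)$ for the real symmetric $n\times n$ matrices, $\PD(n)$ for the positive-definite ones, $\|\cdot\|_{op}$ for the operator norm and $\|\cdot\|_{S_p}$ for the Schatten $p$-norm. The notation $a\lesssim b$ means that $a$ is at most an absolute constant times $b$.

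The Hilbert metric of a domain is canonical, but it is not Riemannian in general. A Hessian metric comes with dual coordinates, a Bregman divergence and a Newton method, but it depends on the choice of a potential. Our aim is to find how much is lost when the first is replaced by the best possible instance of the second. We recall the two structures in \S\ref{sec:hilbert} and \S\ref{sec:hessian}, and the example which prompted the question in \S\ref{sec:bicone}.

\subsection{Finsler geometry: Hilbert metric}\label{sec:hilbert}

For $x\in C$ and $v\in\R^d$, let $t^\pm(x,v)=\sup\{t>0: x\pm tv\in C\}$ be the exit times. The Hilbert distance $d_H$ is the length metric of the first of the two norms
\[
\|v\|^H_x=\frac1{t^+(x,v)}+\frac1{t^-(x,v)},\qquad
N_x(v)=\max\left\{\frac1{t^+(x,v)},\frac1{t^-(x,v)}\right\}.
\]
The second has the open unit ball $(C-x)\cap(x-C)$, and
\begin{equation}\label{eq:NH}
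N_x(v)\le\|v\|_x^H\le 2N_x(v).
\end{equation}
If $C$ is defined by a family of affine inequalities $\ell>0$, then $N_x(v)=\sup_\ell|\dd\ell(v)|/\ell(x)$.

By John's theorem~\cite{John}, the maximal-volume ellipsoids in the unit balls of $\|\cdot\|^H_x$ define a continuous Riemannian metric $g$ with $\|v\|^H_x\le\|v\|^g_x\le\sqrt d\,\|v\|^H_x$. The centre of a cube shows that $\sqrt d$ is optimal.

\subsection{Dual information geometry: Hessian distortion}\label{sec:hessian}

A \emph{potential} is a $C^2$ function $\Psi:C\to\R$ with positive-definite Hessian. It defines the norm $\|v\|_x^\Psi=(\nabla^2\Psi(x)[v,v])^{1/2}$. Smooth potentials give exactly the dually flat structures whose primal connection is the standard one~\cite{Amari}.

\begin{definition}[Hessian distortions]
The \emph{Hessian distortion} $D(C)$ is the infimum of the numbers $D$ for which some potential satisfies
\begin{equation}\label{eq:dist}
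\|v\|_x^H\le\|v\|_x^\Psi\le D\,\|v\|_x^H\qquad\text{for all }x\in C,\ v\in\R^d.
\end{equation}
The \emph{conformal Hessian distortion} $\Dc(C)\le D(C)$ is defined in the same way, except that $\|v\|^\Psi_x$ may be multiplied by any positive continuous function of $x$.
\end{definition}

In terms of the Riemannian distance $d_\Psi$, condition~\eqref{eq:dist} says that $d_H\le d_\Psi\le D\,d_H$. The conformal version also covers the metrics of conformal Bregman divergences~\cite{NNA} and of logarithmic divergences~\cite{Wong}, and the Blaschke metric.

Earlier comparisons concern particular potentials. A self-concordant barrier with parameter $\nu$ has distortion $O(\nu)$~\cite{NN,Nesterov}, and $\nu=d$ is always attainable~\cite{LeeYue}, so $D(C)=O(d)$. On a polytope with $m$ facets, the Lee--Sidford barrier matches John's bound $\sqrt d$ up to a power of $\log m$~\cite{LS,LLV}. Benoist and Hulin~\cite{BH} proved that the Blaschke and Hilbert metrics are equivalent with a constant depending only on $d$, and Tholozan~\cite{Tholozan} and Hildebrand~\cite{Hildebrand} gave explicit inequalities between them. To our knowledge, the only lower bound known to hold for \emph{all} potentials was the bound $\sqrt d$ valid for all Riemannian metrics. This left open whether John's theorem has a Hessian version.

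\subsection{James' bicone and its sections}\label{sec:bicone}

James' bicone~\cite{James} is the domain $\VPM(n)=\{X\in\Sym(n):0\prec X\prec I\}$. Karwowski and Nielsen computed its Hilbert distance~\cite{KN1}. They then proved~\cite[\S4.4]{KN2} that the bilogdet potential $\Psi(X)=-\log\det X-\log\det(I-X)$ satisfies
\begin{equation}\label{eq:KN}
\tfrac1{\sqrt2}\,\|V\|^H_X\le\|V\|^\Psi_X\le\sqrt n\,\|V\|^H_X .
\end{equation}
No Riemannian metric has distortion below $\sqrt n$ on the bicone, because its diagonal section is a cube. On this domain, then, requiring the metric to be Hessian costs at most a factor $\sqrt2$.

Every bounded spectrahedron, and in particular every polytope, is affinely equivalent to a section of a bicone. The natural quantity which interpolates between~\eqref{eq:KN} and the general problem is therefore
\[
D(d,n)=\sup\{D(C): C\text{ is a section of }\VPM(n)\text{ of dimension at most }d\}.
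\]

\subsection{Contributions and paper outline}

Our results are the following.
\begin{itemize}
\item John's theorem has no Hessian version: the largest value of $D(C)$ in dimension $d$ lies between $d/68$ and $6d$ (Theorem~\ref{thm:hanner} and Corollary~\ref{cor:all}).
\item We determine $D(d,n)$ up to absolute constants for all $d$ and $n$ (Theorem~\ref{thm:sections}).
\item The order $d$ cannot be improved by conformal factors, and hence not by any dualistic structure with straight primal geodesics (Theorem~\ref{thm:conformal}). This holds on an open dense set of domains (Corollary~\ref{cor:generic}).
\item We deduce lower bounds for barriers, for orthogonally invariant matrix domains, and for K\"ahler metrics (Corollaries~\ref{cor:barrier}--\ref{cor:kahler}).
\end{itemize}

Section~\ref{sec:lower} proves the lower bound for Hessian metrics. Section~\ref{sec:upper} gives the matching potential on sections of the bicone. Section~\ref{sec:conformal} treats general dualistic structures, which need a different polytope and a different argument. Section~\ref{sec:applications} contains the applications, and Section~\ref{sec:summary} a summary.

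\section{Hilbert distance and Hessian structures on convex domains}\label{sec:lower}

\subsection{Preliminaries}

\begin{lemma}[Sections]\label{lem:sections}
Both $D$ and $\Dc$ are affine invariants, and neither increases when a domain is replaced by one of its sections.
\end{lemma}
\begin{proof}
Both $\|v\|_x^H$ and $\|v\|_x^\Psi$ are computed on the line $x+\R v$.
\end{proof}

\begin{lemma}[Second differences]\label{lem:second}
Suppose that $[q-v,q+v]\subset C$ and that $\alpha\le\|v\|^\Psi_x\le\beta$ for all $x$ in this segment. Then
\[
\frac{\alpha^2}2\le\frac{\Psi(q+v)+\Psi(q-v)}2-\Psi(q)\le\frac{\beta^2}2 .
\]
\end{lemma}
\begin{proof}
The middle term equals $\frac12\int_{-1}^1(1-|t|)\,\nabla^2\Psi(q+tv)[v,v]\,\dd t$.
\end{proof}

\begin{proposition}[Classical upper bound]\label{prop:classical}
Every domain $C\subset\R^d$ satisfies $D(C)\le6d$.
\end{proposition}
\begin{proof}
By~\cite{LeeYue}, $C$ has a self-concordant barrier $\Psi$ with parameter $d$. We use two standard properties of such a barrier~\cite[Theorems 4.1.5 and 4.2.5]{Nesterov}. First, $\|y-x\|_x^\Psi<1$ implies $y\in C$. Second, if $y\in C$ and $\langle\nabla\Psi(x),y-x\rangle\ge0$, then $\|y-x\|_x^\Psi\le d+2\sqrt d$. The second property applies to at least one of the directions $\pm v$. Hence $N_x(v)\le\|v\|_x^\Psi\le3d\,N_x(v)$, and~\eqref{eq:NH} concludes the proof.
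\end{proof}

\subsection{A polytope with linear distortion}

For integers $k\ge0$ and $l\ge1$, let
\[
B_{k,l}=\{(x,y)\in\R^k\times\R^l:\ \|x\|_1+\|y\|_\infty<1\}.
\]
The fibre over $x$ is a cube. A potential satisfying~\eqref{eq:dist} must vary by an amount of order $l$ across each fibre, however small the fibre is. On the other hand, we can shrink the fibre while hardly changing the potential, by giving small random values to many unused coordinates of $x$. These two facts conflict unless $D^2\gtrsim kl$.

Estimating convex functions along random sign sequences is a classical technique~\cite{Pisier}, and Step~1 below is the random walk argument of~\cite[Lemma~11]{BCLL}. The new point is the recursion across scales in Step~3.

\begin{theorem}[Lower bound for every potential]\label{thm:hanner}
For all $k\ge0$ and $l\ge1$,
\[
D(B_{k,l})\ge\tfrac1{34}\sqrt{(k+1)\,l}.
\]
\end{theorem}
\begin{proof}
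Let $\Psi$ satisfy~\eqref{eq:dist}. The triangle inequality gives
\begin{equation}\label{eq:slack}
\|(v,w)\|^H_{(x,y)}\le\frac{2(\|v\|_1+\|w\|_\infty)}{1-\|x\|_1-\|y\|_\infty}.
\end{equation}
Let $J\ge0$ be the largest integer with $2^J\le k+1$. Choose disjoint blocks of coordinates of $\R^k$ of sizes $k_j=2^{j-1}$, $1\le j\le J$, and put $s_j=4^{-j}$. For $0\le j\le J$, let $X_j\in\R^k$ be the random vector whose entries in block $i$ are $\pm3s_i/k_i$ for $i\le j$, with independent uniform signs, and whose other entries vanish. Then $X_0=0$ and $\|X_j\|_1=1-s_j$. Let $\sigma$ be uniform in $\{\pm1\}^l$ and independent of these signs. Define
\[
f_j(r)=\E\,\Psi(X_j,r\sigma)\quad(|r|<s_j),\qquad a_j=f_j(s_j/2)-f_j(0).
\]
Each $f_j$ is convex.

\emph{Step 1: $a_J\ge l/2$.} Starting from $(X_J,0)$, insert the coordinates of $s_J\sigma/2$ one at a time. Over $X_J$, every chord parallel to a coordinate axis of $\R^l$ has length $2s_J$. Each increment therefore has Hilbert norm at least $(s_J/2)(2/s_J)=1$ along its whole chord. By Lemma~\ref{lem:second}, each insertion raises the expectation of $\Psi$ by at least $1/2$.

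\emph{Step 2: $a_0\le2D^2$.} By~\eqref{eq:slack}, the vector $v=(0,\sigma/2)$ has Hilbert norm at most $2$ on the segment $[-v,v]$. Since $\sigma$ and $-\sigma$ have the same law, Lemma~\ref{lem:second} gives the claim.

\emph{Step 3: $a_j\le a_{j-1}/4+72D^2/k_j$ for $1\le j\le J$.} Pass from $(X_{j-1},s_j\sigma/2)$ to $(X_j,s_j\sigma/2)$ by inserting the $k_j$ coordinates of block $j$ one at a time. On all the segments involved, the denominator in~\eqref{eq:slack} is at least $s_j/2$. So each increment has Hilbert norm at most $12/k_j$, and Lemma~\ref{lem:second} gives
\[
f_j(s_j/2)\le f_{j-1}(s_j/2)+k_j\cdot\frac{D^2}2\Big(\frac{12}{k_j}\Big)^2=f_{j-1}(s_j/2)+\frac{72D^2}{k_j}.
\]
Jensen's inequality gives $f_j(0)\ge f_{j-1}(0)$. Since $s_j=s_{j-1}/4$, convexity of $f_{j-1}$ gives $f_{j-1}(s_j/2)-f_{j-1}(0)\le a_{j-1}/4$. These three inequalities prove the claim.

By induction, Steps 2 and 3 yield $a_j\le288D^2\,2^{-j}$. With Step 1 and $2^J>(k+1)/2$, we obtain $D^2\ge 2^Jl/576\ge(k+1)l/1152$. Finally, $1152<34^2$.
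\end{proof}

\begin{corollary}[Tight bound on convex domains]\label{cor:all}
For every $d\ge1$,
\[
\frac d{68}\le\sup_{C\subset\R^d}D(C)\le6d .
\]
\end{corollary}
\begin{proof}
Take $k=\lfloor d/2\rfloor$ and $l=\lceil d/2\rceil$ in Theorem~\ref{thm:hanner}, and use Proposition~\ref{prop:classical}.
\end{proof}

\section{Sections of the bicone and their optimal Hessian structure}\label{sec:upper}

\subsection{A Schatten-norm potential}

Let $S(x)=S_0+\sum_{a=1}^dx_aS_a$ with $S_a\in\Sym(m)$, and suppose that $C=\{x:S(x)\succ0\}$ is a domain. Then $S_1,\dots,S_d$ are linearly independent, and
\begin{equation}\label{eq:Nop}
N_x(v)=\Big\|S(x)^{-1/2}\Big(\sum_av_aS_a\Big)S(x)^{-1/2}\Big\|_{op}.
\end{equation}

\begin{definition}[Schatten-norm potential]
Fix an integer $p\ge1$. For $P\in\PD(m)$, $M\in\PD(d)$ and $x\in C$, set
\[
G(P,M)=\frac1p\tr\Big[\Big(P\sum_{a,b=1}^dM_{ab}S_aPS_b\Big)^{p}\Big],\qquad
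\Phi(x)=\min_{M\in\PD(d)}\big\{G(S(x)^{-1},M)-\log\det M\big\}.
\]
\end{definition}

For diagonal $S$ this is the Lewis-weight barrier of Lee and Sidford~\cite{LS}, up to normalization. The minimizer corresponds to a Lewis basis for a subspace of a Schatten class, as in~\cite{NPS}, and a Lee--Sidford barrier for semidefinite programming has recently been given by Song and Zhang~\cite{SZ}. We claim no novelty for the idea of this potential. We give a direct proof of its second-order estimates because we need the exact logarithmic factor.

The function minimized is smooth in $(x,M)$. With $A_a=S(x)^{-1/2}S_aS(x)^{-1/2}$, its first term is $\frac1p\tr T_M^p$, where $T_M=\sum_{a,b}M_{ab}A_aA_b\succeq0$ is linear in $M$. So its Hessian in $M$ is positive definite. Since the $A_a$ are linearly independent, $\tr T_M$ is at least a positive multiple of $\tr M$, and the function is proper on $\PD(d)$. The minimizer is thus unique, and by the implicit function theorem it is smooth in $x$. Hence $\Phi$ is smooth.

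\begin{proposition}[Hessian estimates]\label{prop:lewis}
The function $\Psi=\Phi-\frac dm\log\det S$ satisfies
\[
(d/m)^{1/p}\,N_x(v)^2\le\nabla^2\Psi(x)[v,v]\le(4p+3)\,d\,N_x(v)^2 .
\]
\end{proposition}
\begin{proof}
Fix $x$ and $v$. A congruence of $S$ or a linear change of coordinates in $\R^d$ changes $\Psi$ only by a constant. We may therefore assume that $S(x)=I$ and that the minimizer at $x$ is $M=I$. Let $M(t)$ be the minimizer at $x+tv$. After an orthogonal change of coordinates, we may also assume that $E=M'(0)$ is diagonal. Put
\[
V=\sum_av_aS_a,\qquad N=\|V\|_{op}=N_x(v),\qquad R=[S_1\ \cdots\ S_d],\qquad T=RR^\top=\sum_aS_a^2 .
\]
The optimality condition for $M=I$ is $\tr(T^{p-1}S_aS_b)=\delta_{ab}$. Consequently
\begin{equation}\label{eq:opt}
\|R\|_{S_{2p}}^{2p}=\tr T^p=d,\qquad \tr(T^{p-1}V^2)=\|v\|_2^2 .
\end{equation}

\emph{Upper estimate.} We have $\Phi(x+tv)\le G((I+tV)^{-1},I)$, with equality at $t=0$. So $\nabla^2\Phi(x)[v,v]$ is at most twice the coefficient of $t^2$ on the right. Let
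\[
\Gamma_j=\sum_aS_aV^jS_a=R(I_d\otimes V^j)R^\top .
\]
Then $\|\Gamma_j\|_{S_p}\le N^jd^{1/p}$ by H\"older's inequality and~\eqref{eq:opt}. Expand each of the $2p$ factors $(I+tV)^{-1}$ in a geometric series. The coefficient of $t^2$ is $1/p$ times a sum of $p(2p+1)$ terms
\[
\tr(V^{i_1}\Gamma_{j_1}\cdots V^{i_p}\Gamma_{j_p}),\qquad i_1+j_1+\dots+i_p+j_p=2 .
\]
By H\"older's inequality each term is at most $dN^2$. Thus $\nabla^2\Phi(x)[v,v]\le(4p+2)dN^2$. The logdet term contributes $\frac dm\tr V^2\le dN^2$.

\emph{Lower estimate.} We compare the curve $((I+tV)^{-1},M(t))$ with the affine-invariant geodesic $(e^{-tV},e^{tE})$. They have the same initial point and velocity. Their accelerations differ by $V^2$ in the variable $P$. The difference in the variable $M$ does not contribute, by optimality of $M=I$. Since $\log\det e^{tE}$ is linear in $t$,
\begin{equation}\label{eq:geod}
\nabla^2\Phi(x)[v,v]=\frac{\dd^2}{\dd t^2}\Big|_{t=0}G(e^{-tV},e^{tE})+\tr(T^pV^2)+\tr(T^{p-1}\Gamma_2).
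\end{equation}
Here $pG(e^{-tV},e^{tE})=\|e^{tA}Re^{tB}\|_{S_{2p}}^{2p}$, with the symmetric matrices $A=-V/2$ and $B=(E\otimes I-I_d\otimes V)/2$. The Schatten norm of the entire function $\zeta\mapsto e^{\zeta A}Re^{\zeta B}$ depends only on $\operatorname{Re}\zeta$. By the three-lines theorem it is log-convex on the real axis. So the first term of~\eqref{eq:geod} is nonnegative, and so is the last.

Let $\alpha=(d/m)^{1/p}$. Since $\tau^p+\alpha^p\ge\alpha\tau^{p-1}$ for $\tau\ge0$, we obtain
\[
\nabla^2\Psi(x)[v,v]\ge\tr\big((T^p+\alpha^pI)V^2\big)\ge\alpha\tr(T^{p-1}V^2)=\alpha\|v\|_2^2 .
\]
It remains to show that $N\le\|v\|_2$. Let $u$ be a unit eigenvector of $V$ with $\|Vu\|_2=N$, and let $\tau=u^\top Tu$. The Cauchy--Schwarz inequality gives $N^2\le\tau\|v\|_2^2$. Jensen's inequality and~\eqref{eq:opt} give $\|v\|_2^2\ge N^2\,u^\top T^{p-1}u\ge N^2\tau^{p-1}$. The first bound suffices if $\tau\le1$, and the second if $\tau\ge1$.
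\end{proof}

\subsection{Bounding the distortion of all sections}

\begin{theorem}[Tight bound on sections of the bicone]\label{thm:sections}
For all integers $d,n\ge1$,
\[
\frac1{68}\sqrt{d\min\{d,\log(1+n/d)\}}\ \le\ D(d,n)\ \le\ 15\sqrt{d\min\{d,\log(1+n/d)\}} .
\]
The lower bound is achieved by a section consisting of diagonal matrices, which is a centrally symmetric polytope with at most $2n$ facets.
\end{theorem}
\begin{proof}
Write $L=\log(1+n/d)$.

\emph{Lower bound.} The polytope $B_{k,l}$ is the intersection of the $2^kl$ slabs $|\langle\sigma,x\rangle+y_i|<1$, where $\sigma\in\{\pm1\}^k$ and $1\le i\le l$. Suppose that $2^kl\le n$. Placing the numbers $(1+\langle\sigma,x\rangle+y_i)/2$ on the diagonal, and filling the rest of the diagonal with $1/2$, identifies $B_{k,l}$ with a section of $\VPM(n)$.

If $n\le d$, take $k=0$ and $l=n$, so that $(k+1)l\ge dL$. If $n>d$, take $l=\lceil d/2\rceil$ and $k=\min\{\lfloor d/2\rfloor,\lfloor\log_2(n/d)\rfloor\}$. Then $k+l\le d$, $2^kl\le n$ and $k+1\ge\frac12\min\{d,L\}$. In both cases Theorem~\ref{thm:hanner} gives the claim.

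\emph{Upper bound.} The bound increases with $d$, so we may consider a section $C$ of dimension exactly $d$. By Proposition~\ref{prop:classical}, it suffices to show that $D(C)^2\le225\,dL$. If $n\le d$, then~\eqref{eq:KN} and Lemma~\ref{lem:sections} give $D(C)^2\le2n\le2dL/\log2$. If $n>d$, apply Proposition~\ref{prop:lewis} to $S=X\oplus(I-X)$, with $m=2n$ and $p=\lceil\log(2n/d)\rceil$. Using~\eqref{eq:NH} and $L\ge\log2$, we find
\[
D(C)^2\le4e(4p+3)d\le4e(4L+4\log2+7)d\le225\,dL .\qedhere
\]
\end{proof}

In particular, the bound $\sqrt{2n}$ inherited from the bilogdet potential has the optimal order exactly when $n=O(d)$.

\section{Inequalities for dualistic structures with straight geodesics}\label{sec:conformal}

\subsection{Reduction to conformally Hessian metrics}

A \emph{dualistic structure} on $C$ consists of a smooth Riemannian metric $g$ and a smooth torsion-free connection $\widetilde\nabla$ such that $\widetilde\nabla g$ is totally symmetric. We call it \emph{straight} if the geodesics of $\widetilde\nabla$ are straight lines up to parameterization. The next fact belongs to the theory of conformally flat statistical manifolds~\cite{Kurose}. We include its short proof.

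\begin{lemma}[Straight structures]\label{lem:straight}
If $d\ge3$, the metric of a straight dualistic structure has the form $g=e^\varphi\,\nabla^2\Psi$.
\end{lemma}
\begin{proof}
By Weyl's description of projectively equivalent connections, the Christoffel symbols are $\rho_i\delta_j^k+\rho_j\delta_i^k$ for some $1$-form $\rho$. Symmetry of $\widetilde\nabla g$ then says that $\partial_ig_{jk}-\rho_ig_{jk}$ is symmetric in $i,j$. Equivalently, the coframe $\omega_k=\sum_jg_{jk}\dd x_j$ satisfies $\dd\omega_k=\rho\wedge\omega_k$. Differentiating gives $\dd\rho\wedge\omega_k=0$ for all $k$, so $\dd\rho=0$ because $d\ge3$. Write $\rho=\dd\varphi$. The forms $e^{-\varphi}\omega_k$ are closed, and two applications of the Poincar\'e lemma show that the symmetric matrix $e^{-\varphi}g$ is a Hessian.
\end{proof}

It is therefore enough to bound $\Dc$ from below. By~\eqref{eq:NH}, for every $\Lambda>4\Dc(C)^2$ there are a potential $\Psi$ and a positive continuous function $\mu$ with
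\begin{equation}\label{eq:conf}
\mu(q)\,N_q(v)^2\le\nabla^2\Psi(q)[v,v]\le\Lambda\,\mu(q)\,N_q(v)^2\qquad(q\in C,\ v\in\R^d).
\end{equation}
The proof of Theorem~\ref{thm:hanner} compares Hessians at different points, so it gives nothing when $\mu$ is unknown. We will instead contract one random perturbation while expanding another, so that the loss and the gain occur at the same points.

\subsection{Exchanging a segment for a torus}

Consider $k$ mutually orthogonal $2$-planes in $\R^d$. Let $\Theta=\Theta_1+\dots+\Theta_k$, where the $\Theta_i$ are independent and uniform on the unit circles of these planes.

\begin{lemma}[Exchange]\label{lem:exchange}
Assume~\eqref{eq:conf}. Let $q_0,v\in\R^d$ and $0\le r_0<r_1$. Suppose that every point $q=q_0+tv+r\Theta$ with $|t|\le2$ and $r_0\le r\le r_1$ lies in $C$. Suppose also that at these points $N_q(v)\le\varepsilon$, and $N_q(u)\ge\beta$ for every unit vector $u$ in one of the planes. If
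\[
k\beta^2(r_1^2-r_0^2)>4\Lambda\varepsilon^2,
\]
then, for an independent uniform sign $\xi$,
\[
\E\,\Psi(q_0+\xi v+r_0\Theta)<\E\,\Psi(q_0+r_1\Theta).
\]
\end{lemma}
\begin{proof}
Let $\alpha$ be an independent uniform angle. For $0\le\tau\le1$, define $t,r\ge0$ by $t^2=4(1-\tau)$ and $r^2=r_0^2+\tau(r_1^2-r_0^2)$, and put
\[
q=q_0+(t\cos\alpha)v+r\Theta,\qquad F(\tau)=\E\,\Psi(q).
\]
Let $u_i$ be a unit tangent vector to the $i$th circle at $\Theta_i$. The second derivative of $\Psi(q)$ with respect to each angle has mean zero. For $0<\tau<1$, this gives
\[
\E\langle\nabla\Psi(q),\Theta_i\rangle=r\,\E\,\nabla^2\Psi(q)[u_i,u_i],\qquad
\E\big(\cos\alpha\,\langle\nabla\Psi(q),v\rangle\big)=t\,\E\big(\sin^2\!\alpha\,\nabla^2\Psi(q)[v,v]\big).
\]
Therefore
\begin{align*}
F'(\tau)&=\E\Big(\frac{r_1^2-r_0^2}2\sum_{i=1}^k\nabla^2\Psi(q)[u_i,u_i]-2\sin^2\!\alpha\,\nabla^2\Psi(q)[v,v]\Big)\\
&\ge\tfrac12\big(k\beta^2(r_1^2-r_0^2)-4\Lambda\varepsilon^2\big)\,\E\,\mu(q)>0,
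\end{align*}
and $F(0)<F(1)=\E\,\Psi(q_0+r_1\Theta)$. Given the sign of $\cos\alpha$, the mean of $2\cos\alpha$ is $\pm4/\pi$, and $4/\pi>1$. Convexity of $\Psi$ thus gives $F(0)\ge\E\,\Psi(q_0+\xi v+r_0\Theta)$.
\end{proof}

\subsection{A polytope built from an error-correcting code}

We need a random walk which shrinks a cubical fibre through about $\log k$ scales, using at each scale $k$ steps of Hilbert norm $O(1/k)$. In $B_{k,l}$ each scale uses up new coordinates. To reuse the same $k$ coordinates, we keep the branches of the walk far apart: the step sizes at each scale encode the signs chosen at the previous one. Separating the branches of a tree by a code is the idea behind Schulman's tree codes~\cite{Schulman}. A block code suffices here.

In this subsection $b=257$ and $k\ge k_0:=6\cdot64^2b^2$. For $x\in\R^k$ we write $|x|^2=\frac1k\sum_ix_i^2$, and $\odot$ is the coordinatewise product.

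\begin{lemma}[Code of constant norm]\label{lem:code}
There are a map $c:\{\pm1\}^k\to\{1,\dots,64\}^k$ and a number $\gamma\in[1,64^2]$ such that $|c(\sigma)|^2=\gamma$ for all $\sigma$, and $c(\sigma)$ and $c(\sigma')$ differ in at least $k/2$ coordinates whenever $\sigma\ne\sigma'$.
\end{lemma}
\begin{proof}
We use the Gilbert--Varshamov argument. At most $2^k64^{k/2}=16^k$ vectors differ from a given one in fewer than $k/2$ coordinates. A greedy choice gives $4^k$ vectors at mutual Hamming distance at least $k/2$. Their norms take at most $64^2k\le2^k$ values, so $2^k$ of them have the same norm.
\end{proof}

Fix an integer $J\ge1$ with $b^{2J}\ge k$, and put $\sigma_0=(1,\dots,1)$. For a word $w=(\sigma_1,\dots,\sigma_j)$ of length $0\le j\le2J$ with letters in $\{\pm1\}^k$, define
\[
z_w=\sum_{i=1}^jb^{-i}\,\sigma_i\odot c(\sigma_{i-1}),\qquad
Z=\big\{z_w+b^{-2J-1}c(\sigma_{2J}):\ w\text{ has length }2J\big\}.
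\]

\begin{lemma}[Separation]\label{lem:flat}
For all $z,z'\in Z$, we have $\|z-z'\|_\infty\le\sqrt2\,b^2\,|z-z'|$.
\end{lemma}
\begin{proof}
Each coordinate is an expansion in base $b$ with integer digits in $[-64,64]$, and $128\sum_{i'>i}b^{-i'}=b^{-i}/2$. Suppose that the two words first differ at the $j$th letter. All digits before the $j$th agree, so $\|z-z'\|_\infty\le b^{1-j}/2$. The absolute values of the $(j+1)$st digits form two different codewords. In at least $k/2$ coordinates, the first differing digit therefore has index at most $j+1$, and the coordinates differ by at least $b^{-j-1}/2$. Hence $|z-z'|\ge b^{-j-1}/(2\sqrt2)$.
\end{proof}

For $z\in Z$, the function $\ell_z(x,h)=h-|x|^2+|x-z|^2$ is affine on $\R^k\times\R$. Define the polyhedron
\[
\cB_0=\big\{(x,h,y)\in\R^k\times\R\times\R^{2k}:\ \|y\|_\infty<\ell_z(x,h)\text{ for all }z\in Z\big\}.
\]
Put $s_j=\gamma b^{-2j}/(b^2-1)$, so that $s_{j-1}-s_j=\gamma b^{-2j}$. To a word $w$ of length $j$ we attach the point $p_w=(z_w,|z_w|^2+s_j)$. To a word $w=(\sigma_1,\dots,\sigma_{j-1})$ with $1\le j\le2J$ we attach the steps
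\[
v_{w,i}=b^{-j}\,c(\sigma_{j-1})_i\,\Big(e_i,\ \frac2k(z_w)_i\Big)\in\R^k\times\R,\qquad1\le i\le k .
\]
For $\xi\in\R^k$, the point $(x,h)=p_w+\sum_i\xi_iv_{w,i}$ satisfies
\begin{equation}\label{eq:height}
x=z_w+b^{-j}\xi\odot c(\sigma_{j-1}),\qquad h-|x|^2=s_{j-1}-b^{-2j}|\xi\odot c(\sigma_{j-1})|^2 .
\end{equation}
In particular, appending a letter $\sigma\in\{\pm1\}^k$ to $w$ gives
\begin{equation}\label{eq:walk}
p_{w\sigma}=p_w+\sum_{i=1}^k\sigma(i)\,v_{w,i},
\end{equation}
where $\sigma(i)$ is the $i$th coordinate of $\sigma$.

For $w$ of length $j-1$, let $\mathcal R_w$ be the set of points $(p_w+\sum_i\xi_iv_{w,i},\,y)$ such that $\|y\|_\infty\le s_j/4$, all $|\xi_i|\le2$, and at most one $|\xi_i|$ exceeds $1$.

\begin{lemma}[Local norms]\label{lem:norms}
There are an absolute constant $K\ge1$ and, for each $k\ge k_0$, a bounded open polytope $\cB\subset\R^{3k+1}$ with the following properties.
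\begin{enumerate}
\item[(a)] Let $w$ have length $j-1$, where $1\le j\le2J$. Then $\mathcal R_w\subset\cB$, and for $q\in\mathcal R_w$, $1\le i\le k$ and $u\in\R^{2k}$,
\[
N_q(v_{w,i},0)\le\frac Kk,\qquad N_q(0,u)\ge\frac{\|u\|_\infty}{Ks_j}.
\]
\item[(b)] If $\|u\|_\infty\le s_{J+1}/4$ and $|t|\le2$, then $q=(p_\varnothing,tu)\in\cB$ and $N_q(0,u)\le K/k$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first work in $\cB_0$, whose defining affine functions are $\ell_z\pm y_a$ for $z\in Z$ and $1\le a\le2k$. Let $q=(x,h,y)\in\mathcal R_w$. By~\eqref{eq:height} and $k\ge k_0$,
\[
s_{j-1}\ge h-|x|^2\ge s_j-3\cdot64^2b^{-2j}/k\ge s_j/2 .
\]
It follows that
\begin{equation}\label{eq:value}
\ell_z(x,h)\pm y_a\ge s_j/4+|x-z|^2\gtrsim b^{-2j}+|x-z|^2 ,
\end{equation}
and so $q\in\cB_0$. Choose $z'\in Z$ whose word begins with $w$. Then $\|z_w-z'\|_\infty\lesssim b^{-j}$ and $\|x-z'\|_\infty\lesssim b^{-j}$. For every $z\in Z$, Lemma~\ref{lem:flat} gives
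\[
\|z_w-z\|_\infty\lesssim b^{-j}+|z'-z|\lesssim b^{-j}+|x-z| .
\]
Hence
\[
|\dd\ell_z(v_{w,i})|=\frac2k\,b^{-j}c(\sigma_{j-1})_i\,\big|(z_w-z)_i\big|\lesssim\frac1k\big(b^{-2j}+|x-z|^2\big).
\]
Dividing by~\eqref{eq:value} proves the first estimate in (a). The second follows from
\[
\ell_{z'}(x,h)\pm y_a\le s_{j-1}+|x-z'|^2+s_j/4\lesssim s_j .
\]
In (b), we have $\ell_z(p_\varnothing)\ge s_0$ and $\|u\|_\infty\le s_0/(4k)$. All the defining functions are therefore at least $s_0/2$ at $q$, and $N_q(0,u)\le1/(2k)$.

Finally, let $\cB$ be the intersection of $\cB_0$ with a large open cube centred at the origin. This preserves the lower bounds on $N$. The upper bounds involve a compact set of points and vectors, so they are preserved if the cube is large enough.
\end{proof}

\subsection{Bounding the conformal distortion}

\begin{theorem}[Tight bound for straight dualistic structures]\label{thm:conformal}
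There is an absolute constant $c_0>0$ and, for every $d$, a polytope $\mathcal P_d\subset\R^d$ with
\[
\Dc(\mathcal P_d)\ge c_0d .
\]
Consequently, if the metric $g$ of a straight dualistic structure on $\mathcal P_d$ satisfies $\|v\|^H_x\le\|v\|^g_x\le D\|v\|^H_x$ for all $x$ and $v$, then $D\ge c_0d$.
\end{theorem}
\begin{proof}
Let $k\ge k_0$ and $C=\cB\times\cB$. On a vector tangent to one factor, the norm $N$ of $C$ is that of the factor. Suppose that~\eqref{eq:conf} holds with
\begin{equation}\label{eq:small}
\Lambda<\frac{k^2}{768K^4}.
\end{equation}
Let $\Pi_j=p_w$ for a uniform random word $w$ of length $j$. Let $\Theta$ be uniform on the product of the $k$ unit circles in $\R^{2k}=(\R^2)^k$. Primes denote independent copies, and words and tori are independent. Put $r_*=s_{J+1}/4$, and let $U$ and $W$ be independent random points of $\cB$ with the laws of
\[
(\Pi_{2J},0)\qquad\text{and}\qquad(\Pi_J,r_*\Theta)
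\]
respectively. We claim that
\begin{equation}\label{eq:cycle}
\E\,\Psi(U,W)<\E\,\Psi(W,U).
\end{equation}

We start from $(U,W)$ and transform its law in rounds indexed by $j=2J,2J-1,\dots,J+1$. Round $j$ changes
\[
\big((\Pi_j,\ r\Theta),\ (\Pi'_{j-J},\ r_*\Theta')\big)\qquad\text{into}\qquad
\big((\Pi_{j-1},\ \tfrac14s_j\Theta),\ (\Pi'_{j-J-1},\ r_*\Theta')\big),
\]
where $r=0$ in the first round and $r=s_{j+1}/4$ in the others. By~\eqref{eq:walk}, deleting the last letter of a word amounts to deleting $k$ independent terms $\pm v_{w,i}$. We delete these terms one at a time in each factor. At the end of the last round we also delete $r_*\Theta'$, which has the same law as $\xi r_*\Theta'$ for an independent sign $\xi$.

Each round thus consists of at most $3k$ deletions. With every deletion we increase the squared radius of the first torus, by equal amounts within a round. The total increase in round $j$ is at least $s_j^2/32$, so each increase is at least $s_j^2/(96k)$.

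For each deletion, condition on everything except the deleted sign and $\Theta$, and apply Lemma~\ref{lem:exchange}. Its hypotheses follow from Lemma~\ref{lem:norms}:
\begin{itemize}
\item Throughout round $j$, the first component of every point involved lies in some $\mathcal R_w$ with $w$ of length $j-1$. By (a) we can take $\beta=1/(\sqrt2Ks_j)$, and a step deleted in the first factor has norm at most $K/k$.
\item When a step $v_{w',i}$ is deleted in the second factor, the second component lies in $\mathcal R_{w'}$, because $r_*\le s_{j-J}/4$. By (a) this step has norm at most $K/k$.
\item When $r_*\Theta'$ is deleted, the second word is empty, and (b) gives the same bound.
\end{itemize}
So we can take $\varepsilon=K/k$, and by~\eqref{eq:small}
\[
k\beta^2\cdot\frac{s_j^2}{96k}=\frac1{192K^2}>4\Lambda\varepsilon^2 .
\]
Every deletion therefore strictly increases the expectation of $\Psi$.

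After the last round, the law is that of $(W,(p_\varnothing,0))$. By~\eqref{eq:walk}, $(p_\varnothing,0)$ is the mean of $U$. Jensen's inequality now proves~\eqref{eq:cycle}.

The potential $(q,q')\mapsto\Psi(q',q)$ also satisfies~\eqref{eq:conf} with the same $\Lambda$. Applying~\eqref{eq:cycle} to it gives the opposite strict inequality, a contradiction. Hence $4\Dc(\cB\times\cB)^2\ge k^2/(768K^4)$.

For $d\ge6k_0+2$, take $k=\lfloor(d-2)/6\rfloor$ and $\mathcal P_d=\cB\times\cB\times(-1,1)^{d-6k-2}$, and use Lemmas~\ref{lem:sections} and~\ref{lem:straight}. For smaller $d$, any polytope will do once $c_0$ is small enough, since every distortion is at least $1$.
\end{proof}

\begin{corollary}[The worst case is generic]\label{cor:generic}
There is an absolute constant $c_1>0$ such that $\Dc(C)\ge c_1d$ on a set of domains of $\R^d$ which is open and dense for the Hausdorff distance.
\end{corollary}
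\begin{proof}
We may assume that $d$ is large. The preceding proof uses only estimates of $N$ on a compact set of interior points and vectors. With $2K$ in place of $K$, these estimates hold for all domains in an open neighbourhood $\mathcal U$ of $\mathcal P_{d-1}$. Consider the domains of $\R^d$ which have a hyperplane section affinely equivalent to a member of $\mathcal U$. They satisfy the bound by Lemma~\ref{lem:sections}. They form an open set, since a section through an interior point depends continuously on the domain.

For density, let $C$ be any domain. Place a small copy of $\mathcal P_{d-1}$ near a boundary point of $C$, in a hyperplane just beyond a supporting hyperplane at that point. The convex hull of $C$ and this copy is close to $C$ and has the copy as a facet. The sections parallel to this facet converge to it as they approach it.
\end{proof}

\section{Applications}\label{sec:applications}

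\subsection{Symmetry parameter of barriers}

Laddha, Lee and Vempala~\cite{LLV} call a metric $g$ \emph{$\bar\nu$-symmetric} if $N_x\le\|\cdot\|^g_x\le\sqrt{\bar\nu}\,N_x$ for all $x$. Under a strong self-concordance assumption, they bound the mixing time of the Dikin walk by $\widetilde O(d\bar\nu)$. For the Lee--Sidford barrier of a polytope with $m$ facets, $\bar\nu$ is $d$ times a power of $\log m$.

\begin{corollary}[Lower bound on the symmetry parameter]\label{cor:barrier}
For $m\ge2d$, there is a centrally symmetric polytope of dimension at most $d$, with at most $m$ facets, on which every $\bar\nu$-symmetric Hessian metric has
\[
\bar\nu\gtrsim d\min\{d,\log(m/d)\}.
\]
\end{corollary}
\begin{proof}
By~\eqref{eq:NH}, $D(C)\le2\sqrt{\bar\nu}$. Apply Theorem~\ref{thm:sections} with $n=\lfloor m/2\rfloor$.
\end{proof}

So although every convex body has a barrier with $\nu\le d$, some have none with $\bar\nu=o(d^2)$. On these bodies no choice of barrier brings the quantity $d\bar\nu$ below order $d^3$. This limits that method of analysis, and is not a lower bound on the mixing time itself.

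\subsection{Orthogonally invariant matrix domains}

The bicone is an affine image of the unit ball of $\|\cdot\|_{op}$. The next result shows that the order $\sqrt n$ in~\eqref{eq:KN} does not follow from its symmetries.

\begin{corollary}[Trace norm plus operator norm]\label{cor:spectral}
For $n\ge2$, the domain $C=\{X\in\Sym(n):\|X\|_{S_1}+\|X\|_{op}<1\}$ satisfies $D(C)\ge n/136$.
\end{corollary}
\begin{proof}
Let $l=\lfloor(n+2)/4\rfloor$ and $k=n-2l$, so that $(k+1)l\ge n^2/16$. For $X=\diag(x,\mathbf 1+y,\mathbf 1-y)/(2l+2)$, we have
\[
\|X\|_{S_1}+\|X\|_{op}\ge\frac{\|x\|_1+\|y\|_\infty+2l+1}{2l+2},
\]
with equality when $(x,y)\in B_{k,l}$. Hence $B_{k,l}$ is affinely equivalent to a section of $C$, and Theorem~\ref{thm:hanner} applies.
\end{proof}

\subsection{K\"ahler metrics and the Kobayashi metric}

Let $\kappa$ be the Kobayashi metric of the tube $C+i\R^d\subset\mathbb C^d$. The complex form of John's theorem gives a Hermitian metric within a factor $\sqrt d$ of $\kappa$, as in the construction of Wu~\cite{Wu}.

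\begin{corollary}[Tight bound on tube domains]\label{cor:kahler}
Let $C=B_{\lfloor d/2\rfloor,\lceil d/2\rceil}$. If a K\"ahler metric $g$ on $C+i\R^d$ satisfies $\kappa\le\|\cdot\|^g\le D\kappa$, then $D\ge d/272$. Conversely, the tube over any domain of $\R^d$ has such a metric with $D=O(d)$.
\end{corollary}
\begin{proof}
For real vectors $v,w$ and a point with real part $x$, we have
\begin{equation}\label{eq:kob}
\tfrac12\max\{N_x(v),N_x(w)\}\le\kappa(v+iw)\le N_x(v)+N_x(w).
\end{equation}
The left inequality holds because every affine function positive on $C$ maps the tube into a half-plane. The right one is given by an affine disc. For a smooth potential $\Psi$, the K\"ahler metric with potential $\Psi(\operatorname{Re}z)$ has squared norm proportional to $(\|v\|^\Psi_x)^2+(\|w\|^\Psi_x)^2$. The barrier of Proposition~\ref{prop:classical} is smooth, so~\eqref{eq:kob} proves the converse statement.

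Now let $g=(g_{j\bar k})$ be as in the first statement. Its coefficients are bounded over each compact subset of $C$, uniformly in the imaginary part $y$. Average $\operatorname{Re}g_{j\bar k}(x+iy)$ over $y\in[-R,R]^d$, and let $G_{jk}(x)$ be a local weak-$*$ limit along a sequence $R\to\infty$. The K\"ahler condition says that $\partial g_{j\bar k}/\partial z_l$ is symmetric in $j,l$. The $y$-derivatives average to $O(1/R)$, so $\partial_lG_{jk}=\partial_jG_{lk}$ in the sense of distributions. By~\eqref{eq:NH} and~\eqref{eq:kob}, almost everywhere
\[
\tfrac14\|v\|_x^H\le G(x)[v,v]^{1/2}\le D\|v\|_x^H .
\]
On any compact convex subset of $C$, a mollification of $G$ is the Hessian of a smooth function, and satisfies these inequalities up to a factor arbitrarily close to $1$. The proof of Theorem~\ref{thm:hanner} uses only one such subset. Therefore $4D\ge d/68$.
\end{proof}

\section{Summary and discussion}\label{sec:summary}

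Table~\ref{tab:summary} collects the orders of magnitude. On James' bicone, a Hessian metric follows the Hilbert metric essentially as well as any Riemannian metric can. On general domains, the requirement that the metric come from a structure with straight geodesics costs a second factor $\sqrt d$. In the worst case, the classical barriers are thus optimal among all such structures, up to a constant.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c}
Class of metrics & Domains of $\R^d$ & Sections of $\VPM(n)$, dimension $\le d$\\ \hline
Riemannian (from~\cite{John,KN2}) & $\sqrt d$ & $\sqrt{\min\{d,n\}}$\\
Straight dualistic & $d$ & not determined\\
Hessian & $d$ & $\sqrt{d\min\{d,\log(1+n/d)\}}$
\end{tabular}
\caption{Worst-case distortion of the best metric in each class with respect to the Hilbert metric, up to absolute constants.}\label{tab:summary}
\end{table}

The obstruction concerns short distances, in agreement with Tholozan's large-scale estimate~\cite{Tholozan}. A barrier with parameter $d$ satisfies $\langle\nabla\Psi(x),v\rangle\le d/t^+(x,v)$~\cite[Theorem 4.2.4]{Nesterov}. Hence
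\[
d_\Psi(x,y)^2\le\langle\nabla\Psi(y)-\nabla\Psi(x),y-x\rangle\le d\,\big(e^{d_H(x,y)}-1\big).
\]
Cutting a segment into pieces of Hilbert length between $1$ and $2$ gives $d_\Psi\le\sqrt{2d}\,d_H$ whenever $d_H\ge1$. The extra factor appears in the local norms, which are what Newton steps and Dikin walks use.

Two questions remain open. The first is the missing entry of Table~\ref{tab:summary}, since the polytope of Theorem~\ref{thm:conformal} is described by more inequalities than $B_{k,l}$. The second is whether $\sup_CD(C)/d$ has a limit as $d\to\infty$. We have not tried to optimize any constant, and the value of $c_0$ given by our proof is very small.

\end{document}
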